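# ESTIMATING THE SUM ACHIEVED BY STATISTICAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Summary.** An $n\times n$ assignment problem is solved with one noisy observation in place of each true productivity. For independent normal errors of known variance, we estimate the true total productivity of the chosen assignment from the same observations. The mean absolute error is at most $n^{5/6}$ times a power of $\log n$, for every matrix of true productivities. For a class of known infinitely divisible error laws the exponent is $7/8$. Both results extend to bounded linear programs, with an error governed by the number of constraints and only logarithmically by the number of variables. For a certain other assignment rule, no estimator has error $o(n)$.

**1. Introduction.** Someone who has solved a programming problem with estimated constants will be asked what the solution is really worth. We first pose this question for the assignment problem and then for linear programs.

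Let $c_{ij}$ be the unknown productivity of person $i$ on job $j$ $(i,j=1,\dots,n)$, and suppose that $W_{ij}=c_{ij}+Y_{ij}$ is observed. *Programming by estimation* selects the permutation $J$ with the largest observed sum. The sum that it achieves is

$$Z=c_{1J_1}+\cdots+c_{nJ_n}.\tag{1}$$

Votaw [18] proved that, for exchangeable continuous errors, $Z$ is stochastically at least as large as the sum achieved by a random permutation. His theorem does not say how much has been gained. The observed sum does not say either, because it suffers from the optimizer's curse [16]. If the errors are independent and standard normal and every $c_{ij}=0$, then $Z=0$, while the observed sum is about $n(2\log n)^{1/2}$ [14]. For bounded productivities the gain is at most of order $n$, so a useful estimator of $Z$ must have error $o(n)$. The difficulty arises in practice, for example in assigning refugees to locations [2].

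We show that such an estimator exists, with no assumption on the $c_{ij}$. It requires one further solution of an assignment problem. The errors are assumed independent, with a known common law satisfying condition (2) below. Apart from powers of $\log n$, the mean absolute error is at most $n^{5/6}$ for normal errors (Theorem 2). It is at most $n^{7/8}$ for centered infinitely divisible errors, such as Laplace or logistic errors (Theorem 3).

More generally, consider a bounded linear program with $d$ nonnegative variables, $m$ further constraints, and feasible points of length at most $r$. Apart from powers of $\log d$, the two bounds become $rm^{1/3}$ and $rm^{3/8}$.

These results rest on a comparison of optimal and nearly optimal programs (Theorem 1). An assignment whose *observed* sum falls short of the optimum by $g$ on average has a *true* sum within about $g^{1/2}n^{3/4}+g+n^{1/2}$ of $Z$ on average. The first term cannot be improved except by logarithms.

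That $J$ is an optimizer matters. For another rule of assignment, with normal errors and bounded productivities, every estimator of the achieved sum has error of order $n$ (Theorem 4). Section 6 treats Votaw's generalized assignment problem, for normal errors and bounded productivities.

The closest earlier work is that of Gupta, Huang and Rusmevichientong [10], which follows [11] and [12]. For normal errors they estimate the achieved value from the sensitivity of the optimum to added noise. Their variance bound depends on an assumed stability of the solution, and their tail bounds require weakly coupled constraints or variables. They measure error against the number of variables, which here is $n^2$. The methods of [1], [3] and [19] give valid intervals after selection, but to our knowledge no bound $o(n)$ on their length is known for this problem.

Our two estimators use familiar devices. The first extrapolates in the noise level, as in [5], [10] and [12]. The second splits an observation by added noise, as in [13], [15] and [17]. What is new is the guarantee for the original, unperturbed program. In the proofs, Lemma 2 adapts the basis arguments of [6] and [9]. Small changes in the scale of the errors are used as in [4] and [7]. The use of codes to produce an uncertain posterior appears in [8].

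**2. Programming by Estimation in a Polytope.** Let $P$ be a polytope in the nonnegative orthant of $\mathbb R^d$, $d\ge4$. Suppose that $|x|\le r$ and $\sum_e x_e\le R$ on $P$, where $|\cdot|$ is Euclidean length. Put

$$h(w)=\max_{x\in P}\langle w,x\rangle,$$

and let $x(w)$ be the lexicographically first maximizing vertex. We observe $W=c+Y$, with $c\in\mathbb R^d$ arbitrary, and we put $Z=\langle c,x(W)\rangle$.

The $Y_e$ are independent with a common positive density $f$. We assume that $\log f$ is locally Lipschitz and that, for some constant $\kappa$,

$$|f'(y)/f(y)|\le\kappa(1+|y|)\ \text{ a.e.},\qquad E\exp(|Y_e|/\kappa)\le2.\tag{2}$$

The normal, Laplace and logistic laws qualify. Errors with known unequal scales reduce to this case when the variables $x_e$ are rescaled.

We write $u\lesssim v$ for $u\le C(\log d)^b v$, where $b$ is an absolute constant and $C$ depends only on $\kappa$. No constant depends on $c$.

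Let $G$ be any standard normal vector, and put $M=1+\|Y\|_\infty+\|G\|_\infty$. By (2) and a union bound, there is a number $\Lambda=C\log d\ge1$ such that $E[M^4;\,M>\Lambda/2]\le d^{-3}$. Hence, for any random variable $X$ with values in $[0,X_0]$,

$$E[M^pX]\le\Lambda^pEX+d^{-3}X_0\qquad(0\le p\le4).\tag{3}$$

Let $\beta(s)$ be a standard Brownian motion in $\mathbb R^d$, independent of everything else. It is used only in proofs. Given $U=Y+\beta(s)$, the $Y_e$ are independent with densities $p_e(y)\propto f(y)\exp\{-(U_e-y)^2/2s\}$, and

$$\frac{p_e'}{p_e}(Y_e)=\frac{f'}{f}(Y_e)+\frac{\beta_e(s)}{s}.\tag{4}$$

**Lemma 1.** *For $0<s\le1$, we have $Eh(W+\beta(s))-Eh(W)\lesssim sR$.*

**Proof:** The difference is at most $E\langle\beta(s),x(c+U)\rangle$. Since $\int p_e'=0$, formula (4) gives $E[\beta_e(s)\mid U]=-sE[(f'/f)(Y_e)\mid U]$. The difference is therefore at most $sR\kappa EM\lesssim sR$. ∎

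We next isolate the property of $P$ that will be needed. Let $4\le m\le d$ and $a\ge0$. Say that the problem has an *$(m,a)$-screen* if, for each $s\in(0,1]$, there are measurable sets $S(w)\subset\{1,\dots,d\}$ and numbers $a(w)\ge0$ such that

$$\sum_{e\notin S(w)}x_e\le\Lambda\{h(w)-\langle w,x\rangle\}+a(w)\qquad(x\in P)\tag{5}$$

and, at the random point $w=W+\beta(s)$,

$$E|S(w)|\lesssim m,\qquad Ea(w)\lesssim a.\tag{6}$$

Thus nearly optimal programs use few cells outside a set of about $m$ cells. The screen may depend on $c$, since the estimators will not use it.

**Lemma 2.** *Let $P$ be defined by $x\ge0$ and $m$ linear equations or inequalities, where $4\le m\le d$. Then the problem has an $(m,0)$-screen, and we may take $R=r\sqrt m$.*

**Proof:** A vertex has at most $m$ nonzero coordinates, which gives the value of $R$.

Let $A_e$ be the $e$th column of the constraint matrix. The dual program has $m$ variables, some of them restricted in sign, and constraints $\langle A_e,u\rangle\ge w_e$. Let $u(w)$ be its optimal solution of least length, and put $\lambda_e=\langle A_e,u(w)\rangle-w_e\ge0$. By duality,

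$$\sum_e\lambda_ex_e\le h(w)-\langle w,x\rangle\qquad(x\in P).$$

So (5) holds with $S(w)=\{e:\lambda_e\le1/\Lambda\}$ and $a(w)=0$.

Delete the $e$th dual constraint. Let $u^e$ be the shortest optimal solution of the remaining program, and put $\tau_e=\langle A_e,u^e\rangle$. If that program is unbounded, put $\tau_e=-\infty$. The number $\tau_e$ does not depend on $w_e$.

If $w_e<\tau_e$, then $u^e$ is feasible for the full dual, so $u(w)=u^e$. Conversely, if $\lambda_e>0$, then $u(w)$ is locally optimal and locally shortest for the reduced dual, so $u(w)=u^e$ by convexity. It follows that

$$\lambda_e=(\tau_e-w_e)_+ .$$

If $m+1$ of the $\lambda_e$ vanish, the corresponding coordinates of $w$ lie in a proper subspace. This has probability zero at $w=W+\beta(s)$. Therefore $\sum_e\Pr(w_e\ge\tau_e)\le m$.

By (2), $f(y)\le e^{3\kappa}f(y+1/\Lambda)$ when $|y|\le\Lambda$. Hence, for every $z$,

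$$\Pr(Y_e\ge z-1/\Lambda)\le e^{3\kappa}\Pr(Y_e\ge z)+d^{-3}.$$

Apply this conditionally on $\beta(s)$ and the other errors, and sum over $e$. We obtain $E|S(w)|\le e^{3\kappa}m+1$. ∎

For the assignment problem, $P$ is the set of doubly stochastic matrices, and

$$d=n^2,\qquad m=2n,\qquad r=\sqrt n,\qquad R=n.\tag{7}$$

Every problem has the trivial $(d,0)$-screen. For the assignment problem, however, that screen yields no error bound below $n$ in Section 4.

**3. Comparison of Optimal and Nearly Optimal Programs.** Write $x=x(W)$. Let $x'$ be any random point of $P$, which may depend on $Y$, on $c$, and on further randomization. Its observed shortfall and mean shortfall are

$$\gamma=h(W)-\langle W,x'\rangle,\qquad g=E\gamma.$$

**Theorem 1.** *If (2) holds and the problem has an $(m,a)$-screen, then*

$$E|\langle Y,x'-x\rangle|\lesssim(gR\sqrt m)^{1/2}+a+R/\sqrt m.\tag{8}$$

*The same bound, with $g$ added, holds for $E|\langle c,x'\rangle-Z|$.*

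The proof compares $x'$ with the optima obtained after slightly enlarging and slightly shrinking the errors. Doing this to all $d$ errors would change their law too much. We therefore do it on one layer of the screen at a time. The deeper layers are more costly to perturb, but they carry correspondingly less of the solution.

**Proof:** The last assertion follows from (8), since $\langle c,x'-x\rangle=-\gamma-\langle Y,x'-x\rangle$. The left side of (8) is always $\lesssim R$, so we may suppose that $a\le R$. We shall show that

$$E|\langle Y,x'-x\rangle|\lesssim tR\sqrt m+g/t+a\qquad(1/m\le t\le m^{-1/2}).\tag{9}$$

To deduce (8), take $t=(g/R\sqrt m)^{1/2}$ if this lies in the stated range. If it lies below the range, take $t=1/m$. If it lies above, the right side of (8) exceeds $R$.

*The layers.* Put $s_k=2^{-k}$, and let $K\ge0$ be the largest integer with $s_K\ge\max(t\sqrt m,\,a/R)$. Then $K\le\log_2m$. For $0\le k\le K$, put $W_k=W+\beta(s_k)$, and let $S_k$ be the screen for $s_k$ evaluated at $W_k$. Define

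$$D_k=S_k\setminus(S_0\cup\cdots\cup S_{k-1}),$$

and let $D_*$ be the set of cells that belong to no $S_k$.

Since $\beta$ is independent of $(W,x')$,

$$E\{h(W_k)-\langle W_k,x'\rangle\}=Eh(W_k)-Eh(W)+g.$$

By (5), (6), Lemma 1 and the inequality $a\le s_kR$, we have

$$E\sum_{e\notin S_k}x'_e\lesssim s_kR+g,\qquad E\sum_{e\notin S_k}x_e\lesssim s_kR.\tag{10}$$

By (3) and (10) with $k=K$, the cells of $D_*$ contribute $\lesssim tR\sqrt m+a+g$ to the left side of (9).

Now fix $k$ and write $D=D_k$. Either $k=0$ or $D$ is disjoint from $S_{k-1}$. In both cases,

$$E\sum_{e\in D}x_e\lesssim s_kR.\tag{11}$$

*Reduction to two perturbed optima.* Let $\psi$ agree with $Y$ on $D$ and vanish elsewhere. Put $Y^\pm=Y\pm t\psi$ and $x^\pm=x(c+Y^\pm)$. The optimality of $x^\pm$ gives

$$\langle\psi,x^-\rangle-\gamma/t\le\langle\psi,x'\rangle\le\langle\psi,x^+\rangle+\gamma/t.$$

The same inequalities hold for $x$, with $\gamma=0$. Consequently

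$$E|\langle\psi,x'-x\rangle|\le E\langle\psi,x^+-x^-\rangle+g/t.\tag{12}$$

Define

$$F(y)=\sum_{e\in D}y_ex_e(c+y),\qquad \hat F(y)=F(y)\,\mathbf 1\{\|y\|_\infty\le\Lambda\}.$$

Then $F(Y^\pm)=(1\pm t)\langle\psi,x^\pm\rangle$. Since $t\le1/2$, the choice of $\Lambda$ gives

$$|E\langle\psi,x^\pm\rangle-E\hat F(Y^\pm)|\lesssim tR+d^{-3}R.\tag{13}$$

Moreover, by (11),

$$|\hat F|\le\Lambda R,\qquad E\hat F(Y)^2\lesssim s_kR^2.\tag{14}$$

*The change of law.* Condition on $\mathcal F=\sigma(W_0,\dots,W_k)$. This fixes $D$. The differences $W_j-W_k$ $(j<k)$ are independent of $(Y,W_k)$, so the $Y_e$ are conditionally independent with the densities $p_e$ of (4), for $s=s_k$.

Let $p$ and $q$ be the conditional densities of $Y$ and $Y^\pm$, and put $H^2=\int(\sqrt q-\sqrt p)^2$. The coordinates in $D$ have been multiplied by $1\pm t$, and the others are unchanged.

Multiplying a variable by $e^\theta$ moves the square root of its density $p_e$ through $L^2$ at the constant speed $\frac12I_e^{1/2}$, where

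$$I_e=\int\{1+yp_e'(y)/p_e(y)\}^2p_e(y)\,dy.$$

Also $|\log(1\pm t)|\le2t$, and squared Hellinger distance is subadditive over independent coordinates. Thus $H^2\le t^2\sum_{e\in D}I_e$. Take $G=\beta(s_k)/\sqrt{s_k}$ in the definition of $M$. Then (2), (3), (4) and (6) give

$$EH^2\le Ct^2s_k^{-1}E[M^4|S_k|]\lesssim t^2m/s_k.\tag{15}$$

The identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ implies

$$\big|E[\hat F(Y^\pm)-\hat F(Y)\mid\mathcal F]\big|\le2H\,E[\hat F(Y)^2\mid\mathcal F]^{1/2}+\Lambda RH^2.$$

Take expectations, and use the Cauchy–Schwarz inequality, (14) and (15). In the first term the factors $s_k$ cancel, and we obtain

$$|E\hat F(Y^\pm)-E\hat F(Y)|\lesssim tR\sqrt m+t^2Rm/s_k\le2tR\sqrt m,$$

because $s_k\ge t\sqrt m$. With (12) and (13), this gives $E|\langle\psi,x'-x\rangle|\lesssim tR\sqrt m+g/t$. Summing over the $K+1$ layers and adding the contribution of $D_*$ proves (9). ∎

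For the assignment problem, the main term of (8) is of order $g^{1/2}n^{3/4}$. The following example shows that this is sharp up to logarithms when $g\le\sqrt n$.

Let the errors be standard normal and let $n=3k$. Label both persons and jobs by $v_i,a_i,b_i$, with $i$ taken modulo $k$. Put $\mu=(3/\pi)^{1/2}$. Give productivity $0$ to the diagonal cells and $-\mu/2$ to the cells

$$(v_i,a_i),\quad(a_i,v_{i+1}),\quad(v_i,b_i),\quad(b_i,v_{i+1}).$$

Give all other cells a very large negative productivity.

There are two kinds of permutations that avoid those other cells. The first is the identity, with true sum $0$. The second is a cycle through every $v_i$ and one member of each pair $a_i,b_i$, with true sum $-\mu k$. The best observed sum of the second kind exceeds that of the first by

$$\Delta=\sum_i\{\max(\alpha_i,\alpha_i')-Y_{v_iv_i}-\mu\},$$

where the $\alpha_i,\alpha_i'$ are independent $N(0,3)$ variables, independent of the $Y_{v_iv_i}$. The summands have mean zero and a bounded density. By the local limit theorem, $\Pr(|\Delta|\le\delta\sqrt k)$ is of exact order $\delta$, uniformly for $0<\delta\le1$ and large $k$.

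When this event occurs and $x$ is of one of the two kinds, let $x'$ be the best permutation of the other kind. Otherwise let $x'=x$. If the remaining cells are sufficiently negative, then

$$g\le C\delta^2\sqrt n,\qquad E|\langle c,x'\rangle-Z|\ge\delta n/C.$$

**4. Estimation of the Achieved Sum.** Suppose first that the errors are standard normal. Generate an independent standard normal vector $G$. For $0<t\le1$, put $\varepsilon^2=2t+t^2$ and

$$T=h(W)-\frac{h(W+\varepsilon G)-h(W)}{t}.\tag{16}$$

**Theorem 2.** *If the errors are standard normal and the problem has an $(m,a)$-screen, then*

$$E|T-Z|\lesssim tR\sqrt m+r/\sqrt t+a+R/\sqrt m.\tag{17}$$

*For a linear program as in Lemma 2, the choice $t=m^{-2/3}$ gives $\sup_cE|T-Z|\lesssim rm^{1/3}$. For the assignment problem it gives $\sup_cE|T-Z|\lesssim n^{5/6}$.*

**Proof:** Since $Z=h(W)-\langle Y,x\rangle$,

$$T-Z=\Big\{\langle Y,x\rangle-\frac{h(W+tY)-h(W)}t\Big\}+\frac{h(W+tY)-h(W+\varepsilon G)}t.\tag{18}$$

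Let $x'=x(W+tY)$ and $Q=\langle Y,x'-x\rangle\ge0$. The expression in braces lies between $-Q$ and $0$, and the shortfall of $x'$ is at most $tQ$. Theorem 1 therefore gives

$$EQ\lesssim(tR\sqrt m\,EQ)^{1/2}+a+R/\sqrt m.$$

Solving this inequality, we find $EQ\lesssim tR\sqrt m+a+R/\sqrt m$.

For the last term of (18), put $\phi(y)=h(c+(1+t)y)$ and $\rho=1/(1+t)$. The numerator is $\phi(Y)-\phi(\rho Y+\sqrt{1-\rho^2}\,G)$. Let $\phi_j$ be the component of $\phi$ of Hermite degree $j$. The mean square of the numerator is

$$2\sum_j(1-\rho^j)E\phi_j^2\le2(1-\rho)\sum_jjE\phi_j^2=2(1-\rho)E|\nabla\phi|^2\le4tr^2.$$

This proves (17). The special cases follow from Lemma 2 and (7). ∎

Next let the error law have mean zero and be infinitely divisible. For a positive integer $N$, it is then the $N$-fold convolution of some law. Generate a vector $\xi$, independent of $W$, with independent coordinates from that law. Put

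$$T'=\langle W-N\xi,\;x(W+\xi)\rangle.\tag{19}$$

**Theorem 3.** *Suppose that the error law is centered, infinitely divisible and satisfies (2), and that the problem has an $(m,a)$-screen. Then*

$$E|T'-Z|\lesssim r\sqrt N+Rm^{1/4}/\sqrt N+a+R/\sqrt m.$$

*For a linear program as in Lemma 2, the choice $N=\lceil m^{3/4}\rceil$ gives $\sup_cE|T'-Z|\lesssim rm^{3/8}$. For the assignment problem it gives $\sup_cE|T'-Z|\lesssim n^{7/8}$.*

**Proof:** Write $Y=\xi^1+\cdots+\xi^N$, where $\xi^0=\xi,\xi^1,\dots,\xi^N$ are independent and identically distributed. Put $U=Y+\xi$ and $x'=x(c+U)$. By exchangeability, $E[\xi\mid U]=U/(N+1)$. Each $\xi_e^i$ is centered, so Jensen's inequality and (2) give $\|U_e\|_{L^q}\le2\|Y_e\|_{L^q}\le Cq$ for $q\ge1$.

The shortfall of $x'$ is at most $\langle\xi,x'-x\rangle$, and $E\langle\xi,x\rangle=0$. Hence

$$g\le E\langle U,x'\rangle/(N+1)\lesssim R/N.$$

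Theorem 1 now gives $E|\langle c,x'\rangle-Z|\lesssim Rm^{1/4}/\sqrt N+a+R/\sqrt m$.

It remains to bound $T'-\langle c,x'\rangle=\langle\eta,x'\rangle$, where $\eta=U-(N+1)\xi$. Given $U$, the $\eta_e$ are independent and centered. By exchangeability, their conditional variances satisfy

$$V_e\le(N+1)\,E\Big[\sum_{i=0}^N(\xi_e^i)^2\,\Big|\,U\Big].$$

Let $\epsilon_i$ be independent random signs and let $p=\log d$. Jensen's inequality and symmetrization give

$$\Big\|\sum_i(\xi_e^i)^2\Big\|_{L^p}\le\Big\|\sum_i\epsilon_i\xi_e^i\Big\|_{L^{2p}}^2\le4\|U_e\|_{L^{2p}}^2\le Cp^2.$$

Thus $E\max_eV_e\le d^{1/p}\|V_1\|_{L^p}\lesssim N$. Since $x'$ is a function of $U$, it follows that $E\langle\eta,x'\rangle^2\lesssim r^2N$. ∎

Averaging (16) or (19) over the generated noise gives a nonrandomized estimator whose mean absolute error is no larger. By Markov's inequality, the bounds also give confidence intervals for $Z$. For the assignment problem, these have length $o(n)$ at any fixed level, uniformly in $c$.

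**5. A Statistical Programming Whose Achieved Sum Cannot Be Estimated.** In Votaw's terminology, a statistical programming is any rule that associates a permutation with each observed matrix. We now show that Theorem 2 has no counterpart for all such rules, even when the rule is known to the estimator.

**Theorem 4.** *Let the errors be standard normal and let $n$ be even and sufficiently large. There is a statistical programming, with achieved sum $Z^*$, that has the following property. For every estimator $T$, randomized or not, there is a matrix with $|c_{ij}|\le3/2$ for which*

$$\Pr(|T-Z^*|\ge n/32)\ge1/5.$$

**Proof:** Let $n=2N$. By the Gilbert–Varshamov bound for linear codes, the group $\{-1,1\}^N$ has a subgroup $\mathcal C$ with at least $2^{N/8}$ elements, any two of which differ in at least $N/4$ places.

Let $\sigma$ be uniform on $\mathcal C$. Observe $V=\alpha\sigma+\zeta$, where $\zeta$ is standard normal in $\mathbb R^N$. The posterior log odds of the true word are

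$$L=-\log\sum_{\sigma'\ne\sigma}\exp\{\langle\zeta,\delta_{\sigma'}\rangle-|\delta_{\sigma'}|^2/2\},\qquad\delta_{\sigma'}=\alpha(\sigma'-\sigma).$$

Since $\mathcal C$ is a group, the law of $L$ is the same for every $\sigma$. For $\alpha>0$ this law has no atoms, so $\Pr(L>0)$ is continuous in $\alpha$.

At $\alpha=3$,

$$\Pr(L\le0)\le Ee^{-L/2}\le\sum_{\sigma'\ne\sigma}e^{-|\delta_{\sigma'}|^2/8}\le2^Ne^{-9N/8}<1/2.$$

At $\alpha=1/4$, Fano's inequality gives, for large $N$,

$$\Pr(L>0)\le\frac{N/32+\log2}{(N/8)\log2}<1/2.$$

Choose $\alpha\in[1/4,3]$ with $\Pr(L>0)=1/2$. As a function of $\zeta$, $L$ has Lipschitz constant at most $6\sqrt N$. The Gaussian isoperimetric inequality then gives

$$\Pr(0<L\le1)\ge\Phi\big(1/(6\sqrt N)\big)-1/2\ge1/(16\sqrt N).$$

Call $V$ *doubtful* if the largest posterior probability of a word lies in $(1/2,3/4)$. This is the case whenever $0<L\le1$.

Divide the productivity matrix into $2\times2$ blocks, indexed modulo $N$. Take independent uniform words $\sigma^1,\dots,\sigma^N$, and let block $(i,i+k)$ be

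$$\frac{\alpha\sigma^k_i}{2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

In each observed block, take half the difference between the diagonal sum and the antidiagonal sum. These statistics are sufficient, and they form $N$ independent copies $V^1,\dots,V^N$ of $V$. At least one copy is doubtful with probability at least $1-e^{-\sqrt N/16}$.

The rule takes the first doubtful $V^k$, or $k=1$ if there is none, and finds its most probable word $\hat\sigma$. In block $(i,i+k)$ it selects the diagonal if $\hat\sigma_i=1$, and the antidiagonal otherwise. This is a permutation, and $Z^*=\alpha\langle\sigma^k,\hat\sigma\rangle$.

Suppose that $V^k$ is doubtful. Given the observations, $Z^*=\alpha N$ with probability between $1/2$ and $3/4$, and otherwise $Z^*\le\alpha N/2$. Every estimator therefore errs by at least $\alpha N/4\ge n/32$ with conditional probability at least $1/4$. Averaged over the words, the probability of such an error exceeds $1/5$ for large $n$. Hence it does so for some fixed choice of the words. ∎

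**6. The Generalized Optimum Assignment Problem.** In the last section of [18], the productivities form a $B$-dimensional array with $n$ layers in each direction. An assignment set consists of $n$ cells, one in each layer of each direction.

If fractional assignments are allowed, this is a linear program with $m=Bn$ and $r\le\sqrt n$, and Theorems 2 and 3 apply for all $c$. For integral assignments with $B\ge3$, Lemma 2 gives no useful screen. One can nevertheless be constructed when the productivities are bounded.

**Theorem 5.** *Fix $B\ge3$ and $c_0$. Suppose that every productivity has absolute value at most $c_0$ and that the errors are standard normal. Let $Z$ be the true sum of the integral assignment set with the largest observed sum. Then (16), with $t=n^{-(B+3)/(B+5)}$, satisfies*

$$\sup_cE|T-Z|\le n^{1-1/(B+5)+o(1)}.$$

**Proof:** Let $P$ be the convex hull of the assignment sets, so that $R=n$ and $r=\sqrt n$. Constants may now depend on $B$ and $c_0$. Put $\delta=1/(B+5)$ and $k=\lceil n^{1-\delta}\rceil$. For large $n$, define $z$ by

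$$1-\Phi(z)=2Bk^{1-B}\log n.$$

Write $w=W+\beta(s)=c+\nu Y'$, where $\nu=\sqrt{1+s}$ and $Y'$ is standard normal. Call a cell *good* if $Y'_e>z$. Let $\mathcal E$ be the event that every subarray with $k$ layers in each direction contains a good cell. A union bound gives

$$\Pr(\mathcal E^c)\le n^{Bk}e^{-2Bk\log n}=n^{-Bk}.$$

Put $S(w)=\{e:w_e>\nu z-c_0-1\}$. Since $z=O(\sqrt{\log n})$,

$$E|S(w)|\le n^B\{1-\Phi(z-2c_0-1)\}=n^{1+(B-1)\delta+o(1)}.$$

Suppose that $\mathcal E$ occurs and that an assignment set $x$ has $\ell$ cells outside $S(w)$. Remove these cells. Fill the vacated layers with good cells, one at a time, until fewer than $k$ layers remain in each direction. Then complete the assignment arbitrarily.

Each good cell exceeds each removed cell by at least $1$ in observed value. Therefore

$$h(w)-\langle w,x\rangle\ge\ell-k-2k\|w\|_\infty.$$

By linearity, (5) holds on all of $P$ with $a(w)=k(1+2\|w\|_\infty)+n\mathbf 1_{\mathcal E^c}$. We thus have a screen with

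$$m=n^{1+(B-1)\delta+o(1)},\qquad a=k.$$

With the stated $t$, each term of (17) is at most $n^{1-\delta+o(1)}$. ∎

We have not shown that the exponents in Theorems 2, 3 and 5 are the best possible. We also do not know whether the bound on the productivities can be removed from Theorem 5.
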